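# A Short Proof of the Single-Crossing Theorem for Optimal Power Flow with Energy Storage

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chandy, Low, Topcu and Xu described the optimal schedule of one generator that serves one load with the help of a battery. They assume a quadratic generation cost, a battery cost with negative derivative, positive demand, a partly charged initial battery, and a limit on how fast the marginal cost of meeting demand can fall. Their theorem says that optimal generation crosses demand at most once, from above, and it gives a formula for each phase of the schedule. We give a short and complete proof of the whole theorem by varying one battery level at a time. A single chain of inequalities gives the shape of the schedule, and a single summation gives all the formulas. The proof uses neither Lagrange multipliers nor convexity of the battery cost.

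## I. INTRODUCTION

The optimal power flow (OPF) problem asks for the cheapest way to meet demand within the physical limits of a power system. Storage links the decisions of different periods, so one wants to know when a battery should charge and when it should discharge. Chandy, Low, Topcu and Xu [1] answered this question for a single generator and a single load (SGSL), with quadratic generation cost and under assumptions A0 and A1 below. The battery first charges, may then stay full, and finally discharges. Any of these phases may be absent.

The argument in [1] starts from the Karush–Kuhn–Tucker (KKT) conditions, with four families of multipliers. It then passes through three lemmas, on exhaustion, discharging and charging, whose detailed proofs are not printed. We know of no other proof of the theorem.

Related ideas are classical in production planning. Modigliani and Hohn [2] split an optimal plan into plans for successive intervals. Cruise, Flatley, Gibbens and Zachary [3] characterize optimal storage with convex costs by a reference value that, without leakage, changes only when the store is full or empty. They also interpret this condition through adjustments in two adjacent periods. Cruise and Zachary [4] extend the Lagrangian theory to costs that depend on the storage level. We use these ideas, but none of these results.

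Our contribution is a shorter route to the theorem of [1]. We take the battery levels as the only variables and observe that *if the battery is not full and has not just risen, then it falls in the next period*. This statement propagates forward in time, in the manner of a discrete maximum principle. Applied from the first time its hypothesis holds, it determines the charging, saturated and discharging phases together. It also shows that the battery cannot empty early. The formulas then follow from energy balance.

Section II formulates the model. Section III states and proves the theorem and compares the proof with the outline in [1]. Section IV concludes.

## II. MODEL AND PROBLEM FORMULATION

We use the SGSL model of [1]. In period $t=1,\dots,T$, the load demands $d(t)$ and the generator produces $g(t)$ at cost $\frac12\gamma(t)g(t)^2$. The difference goes into or comes out of a battery of capacity $B$. The battery ends the period at level $b(t)$ and incurs a cost $h(b(t))$, where $h$ is differentiable on $[0,B]$. The initial level $b(0)$ is given. As in [1], the line is assumed able to carry the demand.

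Energy balance determines the generation from the battery levels:

$$g(t)=d(t)+b(t)-b(t-1). \tag{1}$$

The problem is therefore to choose $b(1),\dots,b(T)$ to solve

$$\min\; J(b):=\sum_{t=1}^T\Big(\tfrac12\gamma(t)g(t)^2+h(b(t))\Big)\quad\text{s.t.}\quad g(t)\ge0,\;\; 0\le b(t)\le B,\;\; t=1,\dots,T. \tag{2}$$

Under the hypotheses of Theorem 1, the feasible set is compact and contains the schedule $g=d$, so a minimizer exists.

**Notations.** We write $b^*$ for any minimizer, with $b^*(0)=b(0)$, and $g^*$ for its generation schedule. We put $[x]^+:=\max(x,0)$. For a nonempty interval $I$ of $n$ periods, define the means

$$\bar d_I:=\frac1n\sum_{t\in I}d(t),\qquad \bar\gamma_I:=\Big(\frac1n\sum_{t\in I}\frac1{\gamma(t)}\Big)^{-1}.$$

## III. SINGLE GENERATOR SINGLE LOAD

### A. Optimal solution

The assumptions are those of [1].

- **A0:** $d(t)>0$ and $\gamma(t)>0$ for all $t$, and $h'<0$ on $[0,B]$.
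- **A1:** $\gamma(t)d(t)-\gamma(t+1)d(t+1)<-h'(b^*(t))$ for $1\le t<T$.

We need A1 only along the minimizer under consideration. The version that requires it at all battery levels is thus covered too.

Following [1], define the marginal storage cost-to-go and the nominal generation by

$$H^*(t):=-\sum_{\tau=t}^T h'(b^*(\tau)),\qquad \bar g(t):=\frac{H^*(t)}{\gamma(t)}.$$

Write $\bar d,\bar\gamma$ for the means over $\{1,\dots,T\}$. Given times $l\le m$, write $\bar d_1,\bar\gamma_1$ for the means over $\{1,\dots,l\}$. If $m<T$, write $\bar d_3,\bar\gamma_3$ for the means over $\{m+1,\dots,T\}$. The corresponding thresholds are

$$\sigma:=\frac1T\Big(\sum_{t=1}^T\bar g(t)+b(0)\Big),\qquad
\sigma_1:=\frac1l\Big(\sum_{t=1}^l\bar g(t)-B+b(0)\Big),\qquad
\sigma_3:=\frac1{T-m}\Big(\sum_{t=m+1}^T\bar g(t)+B\Big).$$

*Theorem 1 (Chandy, Low, Topcu and Xu [1]):* Assume A0, A1 and $0<b(0)<B$. Then $g^*-d$ is first positive, then zero, then negative, where any of these stretches may be empty. In particular, $g^*$ crosses $d$ at most once, from above, and $b^*$ is unimodal. Exactly one of the following holds.

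1) We have $b^*(t)<B$ for all $t$, and

$$g^*(t)=\bar g(t)+\frac{\bar\gamma}{\gamma(t)}[\bar d-\sigma]^+,\qquad b^*(T)=T[\sigma-\bar d]^+.$$

2) There are times $1\le l\le m\le T$ such that $b^*$ increases strictly on $\{0,\dots,l\}$, equals $B$ on $\{l,\dots,m\}$, and decreases strictly on $\{m,\dots,T\}$. The generation is

$$g^*(t)=\begin{cases}
\bar g(t)-\dfrac{\bar\gamma_1}{\gamma(t)}(\sigma_1-\bar d_1), & 1\le t\le l,\\[2mm]
d(t), & l<t\le m,\\[1mm]
\bar g(t)+\dfrac{\bar\gamma_3}{\gamma(t)}[\bar d_3-\sigma_3]^+, & m<t\le T.
\end{cases}$$

The final level is $b^*(T)=(T-m)[\sigma_3-\bar d_3]^+$ if $m<T$, and $b^*(T)=B$ if $m=T$.

The last clause spells out a boundary case. The statement in [1] allows $m=T$, but $\sigma_3$ and $\bar d_3$ are then undefined. This case does occur.

**Example 1: No third phase.** Take $T=B=d(1)=\gamma(1)=1$, $b(0)=\frac12$ and $h(b)=2(1-b)$. Then $J'(b)=b-\frac32<0$ on $[0,1]$, so $b^*(1)=B$ and $l=m=T$.

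### B. Proof

We drop the stars. By (1), raising $b(t)$ alone raises $g(t)$ and, if $t<T$, lowers $g(t+1)$ by the same amount. The cost changes at the rate

$$D(t):=\frac{\partial J}{\partial b(t)}=\gamma(t)g(t)-\gamma(t+1)g(t+1)+h'(b(t)),$$

where the middle term is absent for $t=T$.

*Step 1: The generator never stops.* Suppose otherwise, and let $t$ be the last time with $g(t)=0$. Then $b(t)=b(t-1)-d(t)<B$, and $g(t+1)>0$ if $t<T$. So $b(t)$ can be raised slightly. This lowers the cost, because $D(t)\le h'(b(t))<0$, a contradiction.

Hence $g>0$, and every small change of one level $b(t)$ within $[0,B]$ is feasible. Optimality gives

$$b(t)<B\quad\Longrightarrow\quad D(t)\ge0\ \text{ and }\ b(t)D(t)=0. \tag{3}$$

*Step 2: The shape.* Consider the condition

$$b(t)<B\quad\text{and}\quad b(t)\le b(t-1). \tag{4}$$

If it holds at some $t<T$, then (3), the inequality $g(t)\le d(t)$, and A1 give in turn

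$$\gamma(t+1)g(t+1)\;\le\;\gamma(t)g(t)+h'(b(t))\;\le\;\gamma(t)d(t)+h'(b(t))\;<\;\gamma(t+1)d(t+1). \tag{5}$$

Thus $b(t+1)<b(t)$, and (4) holds again at $t+1$.

Let $k\ge1$ be the first time at which (4) holds, with $k=T+1$ if there is none. Then:

- for $1\le t<k$, either $b(t)>b(t-1)$ or $b(t)=B$;
- for $k\le t\le T$, we have $b(t)<B$ and $b(t)\le b(t-1)$, the latter strictly if $t>k$.

By (1), this is the asserted sign pattern of $g-d$. If the battery is ever full, let $l$ be the first such time and put $m:=k-1$. Then $b$ rises strictly up to time $l$ and equals $B$ from $l$ to $m$, so $g(t)=d(t)$ for $l<t\le m$. After $m$ it falls strictly, including at time $k$, since $b(k)<B=b(m)$ when $k\le T$.

Moreover, $b(t)\ge b(0)>0$ for $t<k$, and $b(t)>b(t+1)\ge0$ for $k\le t<T$. So the battery is never empty before time $T$, and (3) gives

$$D(t)=0\quad\text{whenever } t<T \text{ and } b(t)<B. \tag{6}$$

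*Step 3: The formulas.* Put $\mu(t):=\gamma(t)g(t)-H(t)$. By the definition of $H$, we have $\mu(t)-\mu(t+1)=D(t)$ for $t<T$, and $\mu(T)=D(T)$.

Let $I=\{u+1,\dots,v\}$, of length $n=v-u$, be one of the intervals on which a formula remains to be proved. These are $\{1,\dots,T\}$ in case 1, and $\{1,\dots,l\}$ and (if $m<T$) $\{m+1,\dots,T\}$ in case 2. In each of them $b(t)<B$ for $u<t<v$. By (6), $\mu$ has a constant value $\mu_I$ on $I$, so

$$g(t)=\bar g(t)+\frac{\mu_I}{\gamma(t)},\qquad t\in I. \tag{7}$$

Averaging (7) over $I$ and using (1) gives

$$\frac{\mu_I}{\bar\gamma_I}-\frac{b(v)}n=\bar d_I-\sigma_I,\qquad\text{where }\ \sigma_I:=\frac1n\Big(\sum_{t\in I}\bar g(t)+b(u)\Big). \tag{8}$$

For the first phase of case 2, $b(v)=B$, and (8) reads $\mu_I=-\bar\gamma_1(\sigma_1-\bar d_1)$.

For the other two intervals, $\sigma_I$ is $\sigma$ or $\sigma_3$ respectively, and we have $v=T$, $b(T)<B$ and $\mu_I=D(T)$. By (3), the numbers $\mu_I/\bar\gamma_I$ and $b(T)/n$ are nonnegative and at least one is zero. They are therefore the positive and negative parts of their difference (8):

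$$\mu_I=\bar\gamma_I[\bar d_I-\sigma_I]^+,\qquad b(T)=n[\sigma_I-\bar d_I]^+.$$

Substituting these values of $\mu_I$ in (7) completes the proof. ∎

### C. Comparison with the earlier argument

Since [1] prints only an outline, we can compare only with that outline. The quantity $\mu(t)$ is the cumulative multiplier called $B^*(t)$ there, and it plays the role of the reference value in [3]. The persistence of discharging is stated in [1, Lemma 2]. The argument is shortened in three places.

First, the KKT system is replaced by (3), which is the first-order condition for a function of one variable on an interval. Step 1 removes the constraint $g\ge0$ at the outset, so no truncated expressions for $g$ have to be carried along.

Second, the three lemmas of [1] are replaced by the chain (5), which is the only use of A1. It matters that (4) allows $b(t)=b(t-1)$. The failure of (4) before time $k$ then already describes the charging and saturated phases, so the charging lemma [1, Lemma 3] needs no counterpart. The non-exhaustion lemma [1, Lemma 1] becomes a one-line consequence of the shape.

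Third, the three generation formulas and both terminal-level formulas come from the single identity (8).

The proof uses only that no small feasible change of one battery level lowers the cost. Theorem 1 therefore holds, under the same assumptions, for every local minimizer of (2), whether or not $h$ is convex.

## IV. CONCLUSION

We have proved the SGSL theorem of [1] in full, under its assumptions A0, A1 and $0<b(0)<B$, from one-variable calculus and energy balance. The single crossing has a local cause: a battery that is not full and has stopped rising must fall from then on. We have not treated the network case, which [1] explores through optimality conditions and numerical examples.

## REFERENCES

[1] K. M. Chandy, S. H. Low, U. Topcu, and H. Xu, "A simple optimal power flow model with energy storage," in *Proc. 49th IEEE Conference on Decision and Control*, 2010.

[2] F. Modigliani and F. E. Hohn, "Production planning over time and the nature of the expectation and planning horizon," *Econometrica*, vol. 23, no. 1, pp. 46–66, 1955.

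[3] J. Cruise, L. Flatley, R. Gibbens, and S. Zachary, "Optimal control of storage incorporating market impact and with energy applications," arXiv:1406.3653, 2014.

[4] J. Cruise and S. Zachary, "The optimal control of storage for arbitrage and buffering, with energy applications," arXiv:1509.05788, 2015.
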